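# The Fundamental Limits of Sampling Spin Systems with Few Slow Modes from Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately one can sample a Gibbs distribution on $[q]^L$ given its unnormalized density and $n$ samples, when its Glauber dynamics has at most $k$ slow modes. The best known error under a spectral assumption is about $\sqrt{k/n}$. We show that the answer depends on a second quantity, the number $K$ of slow modes that appear when coordinates are pinned. If the number of density evaluations is a small power of $K$, no algorithm improves on $\sqrt{k/n}$. In time polynomial in $K$ and the other parameters, the minimax error is $\Theta(k/n)$, and our sampler attains $(k+1)/(n+1)$. The proof needs no mixture decomposition, convexity, separation of modes or lower bound on their weights. The sampler also certifies its own error and gives two-sided bounds on the partition function. The certificate is valid for every target, and it has size $O((k+\log(1/\alpha))/n)$ at confidence $1-\alpha$ under the spectral assumption.

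## 1 Introduction

Local Markov chains are the standard way to sample a distribution $\pi\propto f$ whose unnormalized density $f$ can be evaluated. They fail on multimodal targets, where merely finding the modes can take exponentially many queries (Ge et al., 2018). In generative modeling one also has samples from $\pi$, and these locate the modes. Koehler, Lee and Vuong (2025) proved that if the chain has at most $k$ slow modes, then starting it from a random one of $\tilde O(k/\varepsilon^2)$ samples gives a sampler with total variation error $\varepsilon$.

This method weights each mode by its frequency in the data, which is the source of the factor $\varepsilon^{-2}$. Its authors note that the rate is optimal when only the score is known, because the score does not see the weights of disjoint components. That argument says nothing once $f$ can be evaluated. The weights are then determined by $f$, but each is a sum over an unknown and exponentially large region, and a spectral assumption supplies no description of these regions. This leaves the following question open.

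> *When the density can be evaluated, how many samples does an efficient algorithm need to sample a distribution with few slow modes?*

We answer it by bounding $\mathbb E\,\mathsf{TV}(\hat\pi,\pi)$ from above and below, where $\hat\pi$ is the law of the sampler's output given its training data.

### 1.1 Main Contributions and Clarifications

Table 1 summarizes the results. Here $k$ bounds the number of slow modes of $\pi$, and $K$ bounds that number after any prefix of the coordinates is pinned.

| Sampling via | Evaluations of $f$ | Lower bound | Performance |
|---|---|---|---|
| Local dynamics | at most $K^{c}/n$ | $\Omega(\sqrt{k/n})$, Theorem 3.1 | $\tilde O(\sqrt{k/n})$, Koehler et al. (2025) |
| Ladders | polynomial in $K$ | $\Omega(k/n)$, Theorem 4.1 | $(k+1)/(n+1)$, Corollary 4.4 |
| Certified ladders | polynomial in $K$ | $\Omega(\log(1/\alpha)/n)$, Theorem 5.1 | $O((k+\log(1/\alpha))/n)$, Theorem 5.2 |

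*Table 1. The first two rows bound the error. The last row bounds the size of an error certificate that must hold with probability $1-\alpha$ for every target.*

If a family of models is closed under pinning, a bound of $k$ slow modes for all its members gives $K=k$. For every such family we reduce the sample complexity from $\tilde O(k/\varepsilon^2)$ to $O(k/\varepsilon)$. The upper bound needs the spectral condition only for typical pinnings. It also applies when any decomposition into components that mix under pinning needs exponentially many components (Proposition 2.1).

Two arguments replace such a decomposition. The first carries the value of a hitting probability from one pinning to the next, using only the dimensions of the slow eigenspaces. The second bounds a soft form of missing mass by the rank of a matrix.

Our running times are polynomials of high degree, and we claim no practical efficiency. The lower bounds concern oracle access to $f$, and their instances use hard constraints.

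### 1.2 Related Works on Sampling with Advice

Data-based initialization was analyzed by Koehler and Vuong (2023), Koehler et al. (2025), Huang et al. (2025) and Gay et al. (2025). Their sample complexities in total variation are at least quadratic in $1/\varepsilon$. Risteski and Vuong (2026) study the computational complexity of learning to sample from Ising models.

The closest algorithm is that of Lee and Santana-Gijzen (2025), which builds on Tawn et al. (2021). It localizes the target around given points and learns level weights inductively, starting from the most localized level. We use the same architecture. Their analysis needs a fixed mixture decomposition whose tilted components satisfy Poincaré inequalities. It also needs a point for each component that meets a tilt condition, and its time bound grows with the inverse of the smallest weight. We need none of these, but our error bound uses random samples in place of their warm starts.

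Zhao and Zhu (2023) showed that on an alphabet of size $k$, revealing the probabilities of the sampled symbols improves the minimax rate from $\sqrt{k/n}$ to $k/n$. We use their reduction, in which the target is matched exactly on what was seen and the error is charged to missing mass. In our setting a whole mode plays the role of a symbol, and neither its extent nor its probability is revealed.

Our chain is a simulated tempering chain (Marinari and Parisi, 1992) on one branch of the self-reducibility tree (Jerrum et al., 1986; Sinclair and Jerrum, 1989). We use its regenerations, as do Geyer and Thompson (1995), and combine several chains by the union method of Karp et al. (1989). Computing a normalizing constant by successive pinnings to one point goes back to Chib (1995).

Diagnosing convergence is computationally hard in general (Bhatnagar et al., 2011). Bidirectional Monte Carlo (Grosse et al., 2015, 2016) obtains valid bounds by annealing backwards from an exact sample, and the bounds are tight when annealing succeeds. Our certificate also runs a chain from exact samples. We prove that it is small on multimodal targets.

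## 2 Preliminaries

**Notation.** We write $[q]=\{1,\dots,q\}$, identify $[2]$ with $\{0,1\}$, and let $x_{1:\ell}$ be the prefix of $x$ of length $\ell$. Logarithms are natural, and $\mathsf{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$.

### 2.1 Common Setup

Let $q\ge2$ and $f:[q]^L\to[0,\infty)$, with $Z=\sum_xf(x)>0$ and $\pi=f/Z$. For a prefix $v$ of positive probability, let $\pi_v$ be $\pi$ conditioned on starting with $v$.

The pinned Glauber kernel $P_v$ picks $i\in[L]$ uniformly. If $i>|v|$, it resamples coordinate $i$ given the others, and otherwise it stays put. A step costs at most $q$ evaluations of $f$. The kernel is reversible for $\pi_v$, with Dirichlet form $\mathcal E_v(g)=\langle g,(I-P_v)g\rangle_{\pi_v}$.

Fix $\gamma\in(0,1]$. Let $V_v\subseteq L^2(\pi_v)$ be the span of the eigenfunctions of $I-P_v$ with eigenvalue less than $\gamma$. It contains the constants, and $\dim V_v$ is the *number of slow modes*. The orthogonal projection $\Pi_v$ onto $V_v$ satisfies

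$$\|g-\Pi_vg\|_{L^2(\pi_v)}^2\le\mathcal E_v(g)/\gamma.\tag{1}$$

For $k\le K$, define

$$\mathcal F(k,K,\gamma)=\{f:\ \dim V_\emptyset\le k,\ \ \dim V_v\le K\text{ for every }v\}.$$

The condition on $V_\emptyset$ is the higher-order spectral gap of Koehler et al. (2025). The next proposition, proved in Appendix A, compares the class with mixtures. Part (a) is their observation about mixtures, applied to each pinning.

**Proposition 2.1.**

(a) If $\pi$ is a mixture of $k$ laws, each with Glauber spectral gap at least $\gamma$ under every prefix pinning, then $f\in\mathcal F(k,k,\gamma)$.

(b) There is an absolute constant $c>0$ such that, whenever $3$ divides $L$, some $f\in\mathcal F(1,2,c/L)$ has the following property. Every decomposition of $\pi$ into laws whose Glauber dynamics are irreducible under all prefix pinnings has at least $(6/5)^{L/3}$ components.

### 2.2 Quantity of Interest

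A *learner with budget $T$* receives independent $X_1,\dots,X_n\sim\pi$ and preprocesses them with at most $T$ evaluations of $f$. It then produces draws, each using fresh randomness and at most $T$ evaluations. Let $\hat\pi$ be the law of a draw given the samples and the preprocessing. We study

$$\mathfrak R(n,T)=\inf_{\text{learners}}\ \sup_{f\in\mathcal F(k,K,\gamma)}\mathbb E\,\mathsf{TV}(\hat\pi,\pi).$$

The expectation is outside the distance, so replaying training points does not solve the problem.

## 3 Sampling via Local Dynamics

### 3.1 Hardness under a Small Budget

A spectral assumption on $\pi$ alone does not let an efficient learner compute the weights of the modes.

**Theorem 3.1.** There is an absolute constant $C$ with the following property. Let $q=2$, $2\le k\le n$ and $T\ge1$. If $K\ge(nT)^C$, $L\ge C\log(nT)$ and $\gamma\le L^{-C}$, then

$$\mathfrak R(n,T)\ge\frac1{100}\sqrt{\frac kn}.$$

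The proof, in Appendix B.1, makes each mode a randomly labeled cyclic group whose order cannot be found within the budget.

### 3.2 Data-Based Initialization

Suppose that $\dim V_\emptyset\le k$, and let $\pi_{\min}$ be the least positive value of $\pi$. Run continuous-time Glauber dynamics from a random training point for time $\gamma^{-1}\log(4/(\pi_{\min}\varepsilon^2))$. Koehler et al. (2025) show that the error is at most $\varepsilon$ with probability $1-\alpha$ once $n\gtrsim k\varepsilon^{-2}\log(k/\alpha)$. The cost does not depend on $K$. By Theorem 3.1, this rate is optimal up to logarithms in the small-budget regime.

## 4 Sampling via Ladders

### 4.1 Cost of Unseen Modes

A mode that contains no sample may be impossible to find. This gives the following bound, proved in Appendix B.2.

**Theorem 4.1.** If $q=2$, $2\le k\le n$ and $2^L\ge9(2T+1)(n+1)$, then for all $K\ge k$ and $\gamma\in(0,1]$,

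$$\mathfrak R(n,T)\ge\frac{k-1}{4(n+1)}.$$

### 4.2 The Ladder Sampler

The sampler has one parameter, $\theta\in(0,1)$. Fix a *seed* $x$ with $f(x)>0$, and let

$$\Omega_\ell=\{y:\ f(y)>0,\ y_{1:\ell}=x_{1:\ell}\}.$$

Given a top level $r<L$ and *scales* $z_r\ge\dots\ge z_L=f(x)$, the *ladder* of $x$ is a Markov chain on the pairs $(\ell,y)$ with $r\le\ell\le L$ and $y\in\Omega_\ell$. Each step tries one of three moves, chosen uniformly.

- **Mix.** Update $y$ by $P_{x_{1:\ell}}$.
- **Pin.** If $\ell<L$ and $y_{\ell+1}=x_{\ell+1}$, increase $\ell$ by one.
- **Release.** If $\ell>r$, decrease $\ell$ by one with probability $z_\ell/z_{\ell-1}$.

The bottom level is the single state $o=(L,x)$. We use two kinds of walk. Each runs for a fresh random number $G$ of steps, where $\mathbb P(G=t)=\theta(1-\theta)^t$ for $t\ge0$.

- An **excursion** starts at $o$. It returns $y$ if it avoids $o$ at times $1,\dots,G$ and ends at $(r,y)$. Otherwise it fails.
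- A **descent** from $y$ starts at $(r,y)$. It succeeds if it visits $o$ by time $G$.

**Calibration.** For $r=L-1,\dots,0$, provisionally set $z_r=z_{r+1}$ and run $\lceil\theta^{-3}\rceil$ excursions on the ladder with top $r$. If a fraction $\hat p$ of them return a point, fix

$$z_r=z_{r+1}\max\{1,\hat p/(2\theta)\}.$$

Preprocessing calibrates a ladder for each $X_i$ independently. Let $z^{(i)}$ be the scale at level $0$ of ladder $i$, and let $S=\sum_iz^{(i)}$. From now on every ladder has top $0$.

**Drawing.** Repeat the following *attempt* until it accepts.

1. Choose $i$ with probability $z^{(i)}/S$ and run an excursion on ladder $i$.
2. If it returns $y$, run one descent from $y$ on each of the ladders $1,\dots,i-1$.
3. Accept $y$ if all these descents fail.

Let $h^{(i)}(y)$ be the probability that a descent from $y$ succeeds on ladder $i$. Define the *coverage* and the *missing mass* by

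$$H(y)=1-\prod_{i=1}^n\bigl(1-h^{(i)}(y)\bigr),\qquad \mathfrak m=1-\mathbb E_\pi H.$$

The output law has an exact form, whether or not any chain mixes.

**Theorem 4.2.** For every $f$, all seeds in its support and every outcome of calibration, an attempt accepts $y$ with probability $\theta f(y)H(y)/S$. Consequently $\mathfrak m<1$ and

$$\hat\pi=\frac{\pi H}{1-\mathfrak m}\le\frac{\pi}{1-\mathfrak m},\qquad \mathsf{TV}(\hat\pi,\pi)\le\mathfrak m.$$

Preprocessing takes $O(nL\theta^{-4})$ steps in expectation. With probability at least $1-nL\theta$ over calibration, a draw takes at most $n^2\theta^{-2}/(1-\mathfrak m)$ steps in expectation.

### 4.3 Missing Mass of Slow Modes

The following is our main result. It applies to every $f$, with an extra term for the probability of meeting a pinning that has many slow modes.

**Theorem 4.3.** Let $f$ be arbitrary, $K\ge1$ and $\delta\in(0,1)$. Put $k=\dim V_\emptyset$ and

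$$\beta=\mathbb P_{X\sim\pi}\Bigl(\max_{0\le\ell\le L}\dim V_{X_{1:\ell}}>K\Bigr).$$

If

$$\theta\le\frac{\gamma\,\delta^6}{3\cdot10^5\,(n+1)^2L^7(q+2K)^4},\tag{2}$$

then

$$\mathbb E\,\mathfrak m\le\frac{k}{n+1}+\beta+\delta.$$

Moreover, for each integer $1\le t\le n$, we have $\mathfrak m\le2(kt/n+\beta+\delta)$ with probability at least $1-2^{-t}$.

**Corollary 4.4.** There is an absolute constant $C'$ such that $T\ge(nqKL/\gamma)^{C'}$ implies

$$\mathfrak R(n,T)\le\frac{k+1}{n+1}.$$

The learner runs in time polynomial in $n,q,K,L$ and $1/\gamma$.

These three results are proved in Appendix C. Together with Theorem 3.1, they show that when $K$ dominates the other parameters, the minimax rate changes from $\sqrt{k/n}$ to $k/n$ at a budget of $K^{\Theta(1)}$.

**Remark 4.5.** Adding a seed can only decrease $\mathfrak m$. The error bound therefore survives the addition of any number of adversarial points to the data, with $n$ counting the clean ones. The proofs use only reversibility of the kernels $P_v$, so block or cluster dynamics may replace Glauber dynamics.

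## 5 Sampling via Certified Ladders

A user can rarely verify a spectral assumption. We therefore ask preprocessing to output a number $\hat\varepsilon$. We call it an *$\alpha$-certificate* if $\mathbb P(\mathsf{TV}(\hat\pi,\pi)>\hat\varepsilon)\le\alpha$ for **every** $f$.

### 5.1 Cost of Certification

Even a point mass cannot be certified faster than $\log(1/\alpha)/n$. The proof is in Appendix B.3.

**Theorem 5.1.** Let $q=2$, $\alpha\in(0,1/4)$ and $\varepsilon=\log(1/(4\alpha))/(4n)$. Suppose that $\varepsilon\le1/4$ and $2^L\ge8(T+1)/\varepsilon$. If $f$ is the indicator of $0^L$, then every $\alpha$-certificate of a learner with $n$ samples and budget $T$ satisfies $\mathbb P(\hat\varepsilon\ge\varepsilon)\ge2/3$.

### 5.2 Held-Out Descents

Take $n$ further samples from $\pi$. From each, run one descent on every ladder. Let $F$ count the samples for which all descents fail, and set

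$$\hat\varepsilon=\frac{2(F+\log(1/\alpha))}{n}.$$

To estimate $Z$, fix $\xi\in(0,1)$ and make attempts until $R=\lceil1/(\alpha\xi^2)\rceil$ of them have accepted. If this takes $N$ attempts, set $\hat Z=SR/(\theta N)$.

**Theorem 5.2.** For every $f$ and $\theta$, we have $\mathfrak m\le\hat\varepsilon$ with probability at least $1-\alpha$. In particular $\hat\varepsilon$ is an $\alpha$-certificate. With probability at least $1-2\alpha$, both

$$(1-\xi)\hat Z\le Z\qquad\text{and}\qquad(1-\hat\varepsilon)Z\le(1+\xi)\hat Z$$

hold. Under (2),

$$\mathbb E\,\hat\varepsilon\le\frac{2(k+\log(1/\alpha))}{n}+2\beta+2\delta.$$

The proof is in Appendix C.6.

**Remark 5.3.** The certificate removes the need to know $K$ and $\gamma$. At stage $t=1,2,\dots$, use $\theta=2^{-t}$ and confidence parameter $\alpha/(t(t+1))$, reusing the same data. No ladder depends on the held-out samples, so all the certificates hold together with probability at least $1-\alpha$. One may stop as soon as one of them is small enough.

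## 6 Conclusion

With access to the density, samples are needed only to reach the slow modes, provided that pinning does not create too many new ones. The number of slow modes of the target sets the sample complexity $k/\varepsilon$. The number of slow modes under pinning sets the computation needed to achieve it. Two questions remain.

- Our bounds locate the change of rate at a budget of $K^{\Theta(1)}$, but they do not identify the exponent.
- We assume exact values of $f$. It would be useful to know which errors in a learned energy preserve the fast rate.

## References

Babai, L. and Szemerédi, E. (1984). On the complexity of matrix group problems I. *FOCS*.

Bhatnagar, N., Bogdanov, A. and Mossel, E. (2011). The computational complexity of estimating MCMC convergence time. *RANDOM*.

Chib, S. (1995). Marginal likelihood from the Gibbs output. *JASA*.

Cohen, A., Davenport, M. and Leviatan, D. (2013). On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*.

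Fan, K. and Hoffman, A. (1954). Lower bounds for the rank and location of the eigenvalues of a matrix. *NBS Applied Mathematics Series* 39.

Gay, W., He, W., Kocurek, N. and O'Donnell, R. (2025). Sampling and identity-testing without approximate tensorization of entropy. Preprint.

Ge, R., Lee, H. and Risteski, A. (2018). Simulated tempering Langevin Monte Carlo II: An improved proof using soft Markov chain decomposition. Preprint.

Geyer, C. and Thompson, E. (1995). Annealing Markov chain Monte Carlo with applications to ancestral inference. *JASA*.

Grosse, R., Ancha, S. and Roy, D. (2016). Measuring the reliability of MCMC inference with bidirectional Monte Carlo. *NeurIPS*.

Grosse, R., Ghahramani, Z. and Adams, R. (2015). Sandwiching the marginal likelihood using bidirectional Monte Carlo. Preprint.

Huang, B., Mohanty, S., Rajaraman, A. and Wu, D. (2025). Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. *STOC*.

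Jerrum, M., Valiant, L. and Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*.

Karp, R., Luby, M. and Madras, N. (1989). Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*.

Koehler, F., Lee, H. and Vuong, T.-D. (2025). Efficiently learning and sampling multimodal distributions with data-based initialization. *COLT*. arXiv:2411.09117.

Koehler, F. and Vuong, T.-D. (2023). Sampling multimodal distributions with the vanilla score: Benefits of data-based initialization. arXiv:2310.01762.

Lee, H. and Santana-Gijzen, M. (2025). Sampling from multimodal distributions with warm starts: Non-asymptotic bounds for the Reweighted Annealed Leap-Point Sampler. arXiv:2512.17977.

Marinari, E. and Parisi, G. (1992). Simulated tempering: A new Monte Carlo scheme. *Europhysics Letters*.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*.

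Rajaraman, N., Yang, L., Jiao, J. and Ramchandran, K. (2020). Toward the fundamental limits of imitation learning. arXiv:2009.05990.

Risteski, A. and Vuong, T.-D. (2026). A computational phase transition for learning-to-sample from Ising models. arXiv:2605.24752.

Shoup, V. (1997). Lower bounds for discrete logarithms and related problems. *EUROCRYPT*.

Sinclair, A. and Jerrum, M. (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*.

Tawn, N., Moores, M. and Roberts, G. (2021). Annealed Leap-Point Sampler for multimodal target distributions. Preprint.

Zhao, Q. and Zhu, B. (2023). Towards the fundamental limits of knowledge transfer over finite domains. arXiv:2310.07838.

## Appendix A. Proof of Proposition 2.1

**(a)** Each $\pi_v$ is a mixture $\sum_jw_j\nu_j$ of at most $k$ pinned components. The Glauber Dirichlet form is an average of expected conditional variances. By the law of total variance,

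$$\mathcal E_v(g)\ge\sum_jw_j\mathcal E_{\nu_j}(g)\ge\gamma\sum_jw_j\operatorname{Var}_{\nu_j}(g).$$

The right side equals $\gamma\|g\|^2_{L^2(\pi_v)}$ when $\mathbb E_{\nu_j}g=0$ for every $j$. These constraints define a subspace of codimension at most $k$, so $\dim V_v\le k$.

**(b)** Let $\pi$ be uniform on $\{000,001,010,011,100,111\}^{L/3}$. Within one block, Glauber dynamics is irreducible under every prefix pinning except the prefix $1$, which leaves the two isolated states $100$ and $111$.

A prefix partially pins at most one block. The eigenvalues of $I-P_v$ are sums of block eigenvalues, each of which is either zero or at least $c/L$. Hence $f\in\mathcal F(1,2,c/L)$.

A mixture component is supported within the support of $\pi$. If it is irreducible under every prefix pinning, then after any given sequence of complete blocks it cannot allow both $100$ and $111$ in the next block. It therefore covers at most $5^{L/3}$ of the $6^{L/3}$ points. ∎

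## Appendix B. Lower-Bound Arguments

Symbols introduced in each subsection are local to it.

### B.1 Proof of Theorem 3.1

We combine the paired perturbations of Paninski (2008) with the random encodings used in black-box group lower bounds (Babai and Szemerédi, 1984; Shoup, 1997). We prove the bound $\sqrt{k/n}/64$ for even $k$. For odd $k$, use $k-1$.

**The prior.** Let $b=O(\log(nT))$ be an even integer, chosen at the end, with $2^b\ge8\sqrt n$. Put

$$\varepsilon=2^{-b}\bigl\lfloor2^b\sqrt{k/n}/4\bigr\rfloor\in\Bigl[\tfrac18\sqrt{k/n},\ \tfrac14\sqrt{k/n}\Bigr].$$

Draw independent uniform signs $\omega_1,\omega_3,\dots,\omega_{k-1}$, and set $\omega_{2j}=-\omega_{2j-1}$. Draw independent $\Delta_j$ uniformly from $\{0,\dots,2^{b/2}-1\}$. Define

$$N_j=2^b(1+\varepsilon\omega_j)+\Delta_j\in[2^{b-1},2^{b+1}].$$

Draw independent uniform injections $\lambda_j:\mathbb Z_{N_j}\to\{0,1\}^{2b}$, whose values we call labels. Let $\mathcal G=\{0,\pm1,\pm2,\pm4,\dots,\pm2^b\}$.

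A configuration consists of an index $j\in[k]$ in binary, two registers of $2b$ bits, and zero padding. For each $j$, $u\in\mathbb Z_{N_j}$ and $s\in\mathcal G$, form a path of $4b$ steps,

$$(j,\lambda_j(u),0)\ \rightsquigarrow\ (j,\lambda_j(u),\lambda_j(u+s))\ \rightsquigarrow\ (j,0,\lambda_j(u+s)).$$

It writes the second register one bit at a time and then erases the first one bit at a time. A step may leave the configuration unchanged. Let $f(x)$ be the number of occurrences of $x$ on all paths, counted with multiplicity.

Index $j$ has probability $w_j=N_j/\sum_iN_i$ under $\pi$. With $w_j^\circ=(1+\varepsilon\omega_j)/k$, we have

$$\mathsf{TV}(w,w^\circ)\le\frac{\sum_j\Delta_j}{\sum_jN_j}\le2^{-b/2}.$$

**Membership in the class.** Fix a function $g$ and an index $j$. Let $\Gamma_{u,s}$ be the sum of the squared increments of $g$ along path $(u,s)$, and let $\Gamma^{(j)}=\sum_{u,s}\Gamma_{u,s}$. By Cauchy–Schwarz, any two values of $g$ on that path differ by at most $\sqrt{4b\Gamma_{u,s}}$.

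Write $a_u=g(j,\lambda_j(u),0)$. The paths $(u,s)$ and $(u+s,0)$ end at the same point, so

$$(a_u-a_{u+s})^2\le8b(\Gamma_{u,s}+\Gamma_{u+s,0}).$$

For each nonzero frequency $t\in\mathbb Z_{N_j}$, repeated doubling finds $s\in\mathcal G$ such that $ts/N_j$ is at distance at least $1/4$ from the integers. For this $s$ we have $|1-e^{2\pi\mathrm its/N_j}|^2\ge2$. Let $c_j$ be the mean of the $a_u$. Parseval's identity gives

$$\sum_u(a_u-c_j)^2\le\frac12\sum_{u,s}(a_u-a_{u+s})^2\le8b|\mathcal G|\,\Gamma^{(j)}.$$

Comparing each point of a path with its starting point yields

$$\sum_{x\text{ of index }j}f(x)(g(x)-c_j)^2\le(4b+1)\sum_{u,s}\bigl[8b\Gamma_{u,s}+2(a_u-c_j)^2\bigr]=O(b^4)\,\Gamma^{(j)}.$$

At most $2\min\{f(x),f(y)\}$ path steps cross a hypercube edge $\{x,y\}$. That edge has Glauber flow $\pi(x)P_\emptyset(x,y)\ge\min\{f(x),f(y)\}/(2LZ)$. Hence $\sum_j\Gamma^{(j)}\le4LZ\,\mathcal E_\emptyset(g)$.

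It follows that the squared $L^2(\pi)$ distance from $g$ to the span of the $k$ index indicators is $O(L^5)\mathcal E_\emptyset(g)$. For large enough $C$, this gives $\dim V_\emptyset\le k$. The support of $f$ has at most $k2^{b+1}|\mathcal G|(4b+1)\le(nT)^C\le K$ points, which bounds every $\dim V_v$. Thus $f\in\mathcal F(k,K,\gamma)$.

**Reduction to neighbor queries.** Run the learner and take $D=2^{12}n$ draws. Let $\tilde w_j$ be the fraction of draws with index $j$. Then

$$\mathbb E\|\tilde w-w^\circ\|_1\le\sqrt{k/D}+2\,\mathbb E\,\mathsf{TV}(\hat\pi,\pi)+2^{1-b/2},\tag{3}$$

and $\sqrt{k/D}\le\varepsilon/8$.

A *neighbor query* $(j,A)$ returns $(\lambda_j(u+s))_{s\in\mathcal G}$ if $A=\lambda_j(u)$, and $\bot$ if $A$ is not a label. Every path through $(j,A,B)$ starts at the label $A$ or ends at the label $B$. Two neighbor queries therefore determine $f(j,A,B)$.

A sample from $\pi$ can be generated from an index $J_i\sim w$, the label of a uniform $u_i\in\mathbb Z_{N_{J_i}}$, and one neighbor query. So the whole experiment uses $n$ initial labels and at most $M=n+2T(D+1)$ neighbor queries. At a cost of $n2^{-b/2}$ in total variation, we may draw the $J_i$ from $w^\circ$. They are then independent of the $\Delta_j$.

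**An ideal experiment.** Give each sample $i$ its own copy of $\mathbb Z$, with formal positions $(i,a)$ and initial position $(i,0)$. When a position is first needed, give it a uniform label among the strings that have not yet appeared with index $J_i$. A query at the label of $(i,a)$ returns the labels of $(i,a+s)$ for $s\in\mathcal G$. Any other query returns $\bot$.

The resulting transcript is a randomized function of $J_1,\dots,J_n$ alone. It involves at most $M'=n+M|\mathcal G|$ positions, all with $|a|\le M2^b$.

Generate the real injections lazily, identifying $(i,a)$ with $u_i+a$ modulo $N_{J_i}$. The two experiments can be coupled to agree until one of the following events occurs.

1. *Two distinct positions with the same index name the same group element.* We bound this using the ideal transcript. For a pair from different samples, the probability is at most $2^{1-b}$. For a pair from the same sample, $N_j$ must divide a given nonzero integer of absolute value at most $2M2^b$. The cofactor is at most $4M$, so at most $4M$ values of $N_j$ qualify. The probability is then at most $4M2^{-b/2}$.
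2. *A queried string that has not appeared before is a real label.* If $M+M'\le2^{2b-1}$, this has probability at most $2^{2-b}$ per query.

The total probability that the coupling fails is therefore at most

$$\zeta=\bigl(n+4M(M')^2\bigr)2^{-b/2}+M2^{2-b}.$$

Choose $b=O(\log(nT))$ so that the size conditions above hold and $2\zeta+2^{1-b/2}\le1/(64\sqrt n)\le\varepsilon/8$.

**The statistical bound.** Flipping one pair of signs changes the law of $(J_1,\dots,J_n)$ by Kullback–Leibler divergence

$$\frac{2n\varepsilon}{k}\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{8n\varepsilon^2}{k}\le\frac12.$$

By Pinsker's inequality, the total variation between the two laws is at most $1/2$. The flip moves each affected $w_j^\circ$ by $2\varepsilon/k$. In the ideal experiment, the two-point bound thus gives $\mathbb E|\tilde w_j-w_j^\circ|\ge\varepsilon/(2k)$ for every $j$.

In the real experiment, the left side of (3) is therefore at least $\varepsilon/2-2\zeta$. Rearranging gives $\mathbb E\,\mathsf{TV}(\hat\pi,\pi)\ge\varepsilon/8\ge\sqrt{k/n}/64$ on average over the prior. ∎

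### B.2 Proof of Theorem 4.1

We use atoms of mass $1/(n+1)$, as in Rajaraman et al. (2020) and Zhao and Zhu (2023), and hide their locations. Draw $y_1,\dots,y_{k-1}$ independently and uniformly from $\{0,1\}^L$, and let

$$f=(n+2-k)\mathbf 1_{0^L}+\sum_{j<k}\mathbf 1_{y_j}.$$

The support has at most $k$ points, so $f\in\mathcal F(k,K,\gamma)$. Generate each sample by first choosing a summand.

Summand $j$ is never chosen with probability $(1-\frac1{n+1})^n\ge1/e$. On that event, consider running preprocessing and one draw against the oracle $f-\mathbf 1_{y_j}$. This run is independent of $y_j$, so it queries or outputs $y_j$ with probability at most $(2T+1)2^{-L}$. If it does neither, the real run is identical and does not output $y_j$.

Let $B$ be the set of $y_j$ whose summands were never chosen. Then

$$\mathbb E\,\mathsf{TV}(\hat\pi,\pi)\ge\mathbb E[\pi(B)-\hat\pi(B)]\ge(k-1)\Bigl(\frac1{e(n+1)}-\frac{2T+1}{2^L}\Bigr)\ge\frac{k-1}{4(n+1)}.\qquad∎$$

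### B.3 Proof of Theorem 5.1

Fix the preprocessing randomness of a run on $f_0=\mathbf 1_{0^L}$. Call $y\ne0^L$ *hidden* if preprocessing does not query it and a draw queries or outputs it with probability at most $\varepsilon$. At most $1+T+(T+1)/\varepsilon\le2^L/4$ points are not hidden.

Let $f_y=f_0+\frac{2\varepsilon}{1-2\varepsilon}\mathbf 1_y$ for a uniform $y$. Under $f_y$, all samples equal $0^L$ with probability at least $(1-2\varepsilon)^n\ge e^{-4\varepsilon n}=4\alpha$.

If this happens and $y$ is hidden, preprocessing produces the same $\hat\varepsilon$ as under $f_0$. In that case $\hat\pi(y)\le\varepsilon$ while $\pi(y)=2\varepsilon$, so the error is at least $\varepsilon$. Validity of the certificate now gives

$$\alpha\ge4\alpha\cdot\tfrac34\cdot\mathbb P_{f_0}(\hat\varepsilon<\varepsilon).\qquad∎$$

## Appendix C. Arguments for the Ladder Sampler

### C.1 Additional Notation and Two Basic Facts

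Fix a seed $x$ and a ladder with top $r$. A subscript $\ell$ on $\pi$, $V$, $\Pi$ or $\mathcal E$ refers to the prefix $x_{1:\ell}$. Let $Z_\ell=\sum_{y\in\Omega_\ell}f(y)$, and let $\|\cdot\|_\ell$ be the norm of $L^2(\pi_\ell)$.

The ladder kernel $Q$ is reversible for the measure $\mu(\ell,y)=f(y)/z_\ell$. Indeed, for $y\in\Omega_{\ell+1}$, the flow between $(\ell,y)$ and $(\ell+1,y)$ is $f(y)/(3z_\ell)$ in each direction. Note that $\mu(o)=1$.

Let $\tau\ge0$ be the hitting time of $o$, and put

$$h(w)=\mathbb P_w(\tau\le G)=\mathbb E_w(1-\theta)^\tau,\qquad h_\ell=h(\ell,\cdot).$$

Then $0\le h\le1$ and $h(o)=1$, and $h_r(y)$ is the success probability of a descent from $y$.

**Lemma C.1.** An excursion returns $y$ with probability $\theta f(y)h_r(y)/z_r$.

*Proof.* Let $w=(r,y)$. Reversal maps the paths of length $t$ from $o$ to $w$ that never return to $o$ bijectively onto the paths from $w$ with $\tau=t$. By reversibility and $\mu(o)=1$, the former have total probability $\mu(w)\mathbb P_w(\tau=t)$. Multiply by $\theta(1-\theta)^t$ and sum over $t$. ∎

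**Lemma C.2.** We have

$$\sum_{\ell=r}^{L-1}\left[\frac{Z_\ell}{z_\ell}\mathcal E_\ell(h_\ell)+\frac{Z_{\ell+1}}{z_\ell}\|h_\ell-h_{\ell+1}\|_{\ell+1}^2\right]\le3\theta\sum_{\ell=r}^{L-1}\frac{Z_\ell}{z_\ell}.$$

*Proof.* Let $u=1-h$. The left side is $3\langle h,(I-Q)h\rangle_\mu=3\langle u,(I-Q)u\rangle_\mu$. Away from $o$ we have $h=(1-\theta)Qh$, so $(I-Q)u=\theta Qh\le\theta$ there. Since $u(o)=0$ and $0\le u\le1$, the inner product is at most $\theta\sum_{w\ne o}\mu(w)$. ∎

### C.2 Good Seeds

Let $U_0=V_0$. For $\ell\ge1$, let $U_\ell=V_\ell+V_{\ell-1}|_{\Omega_\ell}$, a space of functions on $\Omega_\ell$. Given $A\ge1$, call $x$ *good* if

- **(G1)** $Z_\ell\le AZ_{\ell+1}$ for all $\ell<L$;
- **(G2)** $\varphi(x)^2\le A\|\varphi\|_\ell^2$ for all $\ell\le L$ and all $\varphi\in U_\ell$.

The space $U_\ell$ depends only on $x_{1:\ell}$, and (G2) is uniform over it. We may therefore apply (G2) to functions that depend on the whole seed and on calibration.

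**Lemma C.3.** A seed $X\sim\pi$ fails to be good with probability at most $\beta+L(q+2K)/A$.

*Proof.* Fix $\ell<L$ and condition on $X_{1:\ell}$, so that $X\sim\pi_\ell$. Condition (G1) fails only if the next symbol has conditional probability below $1/A$. This happens with probability at most $q/A$.

Let $(e_a)$ be an orthonormal basis of $U_\ell$, and let $\kappa=\sum_ae_a^2$. This is the inverse Christoffel function, familiar from least squares approximation (Cohen et al., 2013). Cauchy–Schwarz gives $\varphi(X)^2\le\kappa(X)\|\varphi\|_\ell^2$ for all $\varphi\in U_\ell$, and $\mathbb E_{\pi_\ell}\kappa=\dim U_\ell$. If $\dim U_\ell\le2K$, Markov's inequality shows that (G2) fails at level $\ell$ with conditional probability at most $2K/A$.

All these dimensions are at most $2K$ outside an event of probability $\beta$, and (G2) is trivial at level $L$. A union bound finishes the proof. ∎

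**Lemma C.4.** Suppose that $x$ is good and that $Z_\ell/(12A^2)\le z_\ell\le Z_\ell$ for $r\le\ell\le L$. Put $\eta=18A^2L^{3/2}\sqrt{\theta/\gamma}$. Then

$$\|h_r-\Pi_rh_r\|_r\le\eta,\qquad|(\Pi_rh_r)(x)-1|\le\eta.$$

*Proof.* Let $\sigma=6A\sqrt{\theta L/\gamma}$, so that $\eta=3LA\sigma$. Write $\varphi_\ell=\Pi_\ell h_\ell$.

The right side of Lemma C.2 is at most $36\theta LA^2=\gamma\sigma^2$. On its left side, $Z_\ell/z_\ell\ge1$, and $Z_{\ell+1}/z_\ell\ge1/A$ by (G1). Using (1) and $\gamma\le1$, we obtain

$$\|h_\ell-\varphi_\ell\|_\ell\le\sigma,\qquad\|h_\ell-h_{\ell+1}\|_{\ell+1}\le\sqrt A\,\sigma.$$

The first inequality also holds at $\ell=L$, where $\varphi_L=h_L=1$. Taking $\ell=r$ proves the first claim.

By (G1), restriction to $\Omega_{\ell+1}$ satisfies $\|g\|_{\ell+1}\le\sqrt A\|g\|_\ell$. The triangle inequality through $h_\ell$ and $h_{\ell+1}$ then gives

$$\|\varphi_\ell-\varphi_{\ell+1}\|_{\ell+1}\le\sqrt A\sigma+\sqrt A\sigma+\sigma\le3\sqrt A\,\sigma.$$

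This difference lies in $U_{\ell+1}$, so (G2) yields $|\varphi_\ell(x)-\varphi_{\ell+1}(x)|\le3A\sigma$. Sum over $\ell=r,\dots,L-1$ and use $\varphi_L(x)=1$. ∎

### C.3 Calibration and Proof of Theorem 4.2

At stage $r$ of calibration, let $p$ be the probability that an excursion returns a point. Lemma C.1 gives

$$p=\theta aZ_r/z_{r+1},\qquad a=\mathbb E_{\pi_r}h_r\in[0,1],$$

where $h$ belongs to the provisional ladder. Call a calibration *accurate* if $|\hat p-p|\le\theta$ at every stage. By Hoeffding's inequality, it is inaccurate with probability at most $2Le^{-2/\theta}\le L\theta$, whatever the seed.

**Lemma C.5.** An accurate calibration gives $z_\ell\le Z_\ell$ for all $\ell$. If also $x$ is good and $\eta\le1/2$, it gives $z_\ell\ge Z_\ell/(12A)$ for all $\ell$.

*Proof.* We use downward induction from $z_L=Z_L$. Accuracy implies

$$\frac{aZ_r-z_{r+1}}2\le\frac{z_{r+1}\hat p}{2\theta}\le\frac{aZ_r+z_{r+1}}2.$$

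Since $z_{r+1}\le Z_{r+1}\le Z_r$, we get $z_r\le Z_r$. A maximum dominates a weighted average, so

$$z_r\ge\tfrac13z_{r+1}+\tfrac23\cdot\tfrac12(aZ_r-z_{r+1})=aZ_r/3.$$

Now let $x$ be good. By induction and (G1), the provisional scale satisfies $z_{r+1}\ge Z_{r+1}/(12A)\ge Z_r/(12A^2)$. Lemma C.4 therefore applies to the provisional ladder and gives $(\Pi_rh_r)(x)\ge1/2$. By (G2) and $0\le h_r\le1$,

$$\tfrac14\le A\|\Pi_rh_r\|_r^2\le A\|h_r\|_r^2\le Aa.$$

Hence $z_r\ge Z_r/(12A)$. In particular, the loss does not accumulate across levels. ∎

*Proof of Theorem 4.2.* By Lemma C.1, an attempt accepts $y$ with probability

$$\sum_i\frac{z^{(i)}}S\cdot\frac{\theta f(y)h^{(i)}(y)}{z^{(i)}}\prod_{j<i}\bigl(1-h^{(j)}(y)\bigr)=\frac{\theta f(y)H(y)}S,$$

because the sum telescopes. A descent from $X_1$ on its own ladder can succeed by $L$ pin moves, so $H(X_1)>0$ and $\mathfrak m<1$. Normalizing gives the formula for $\hat\pi$. Since $\min\{\hat\pi,\pi\}\ge\pi H$, the total variation is at most $1-\mathbb E_\pi H=\mathfrak m$.

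Charge each walk $G+1$ steps, which has mean $1/\theta$. This gives the preprocessing bound. With probability at least $1-nL\theta$, all calibrations are accurate, and then $S\le nZ$ by Lemma C.5. An attempt then accepts with probability at least $\theta(1-\mathfrak m)/n$ and has expected cost at most $n/\theta$. Wald's identity gives the bound for a draw. ∎

### C.4 Proof of Theorem 4.3

We use a classical rank inequality (Fan and Hoffman, 1954).

**Lemma C.6.** A real square matrix $\Phi$ with no zero column satisfies

$$\sum_j\frac{\Phi_{jj}}{\sum_i|\Phi_{ij}|}\le\operatorname{rank}\Phi.$$

*Proof.* Divide each column by its $\ell_1$ norm. The new matrix has the same rank and has $\ell_1$ operator norm one. Its eigenvalues have modulus at most one, and at most $\operatorname{rank}\Phi$ of them are nonzero. Its trace is the left side. ∎

Take $A=3L(q+2K)/\delta$. Condition (2) implies

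$$\eta\le\frac{\delta}{3(n+1)}\le\frac12,\qquad nL\theta\le\frac\delta3.$$

For the analysis, draw one more seed $X_{n+1}$ and calibrate its ladder. The $n+1$ pairs $(X_i,h^{(i)})$ are independent and identically distributed, so

$$\mathbb E\,\mathfrak m=\frac1{n+1}\,\mathbb E\sum_{j=1}^{n+1}\ \prod_{i\ne j}\bigl(1-h^{(i)}(X_j)\bigr).\tag{4}$$

Let $\mathcal I$ be the set of indices with a good seed and an accurate calibration. By Lemma C.3, each index lies outside $\mathcal I$ with probability at most $\beta+2\delta/3$.

For $i\in\mathcal I$, let $\varphi^{(i)}=\Pi_\emptyset h^{(i)}$. Lemma C.5 shows that the final ladder meets the hypotheses of Lemma C.4. Hence

$$\|h^{(i)}-\varphi^{(i)}\|_{L^2(\pi)}\le\eta,\qquad\varphi^{(i)}(X_i)\ge1-\eta.\tag{5}$$

All the $\varphi^{(i)}$ lie in the same space $V_\emptyset$. The matrix $\Phi=(\varphi^{(i)}(X_j))_{i,j\in\mathcal I}$ therefore has rank at most $k$, and its diagonal is positive.

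For each $j$, define

$$s_j=\sum_{i\in\mathcal I\setminus\{j\}}h^{(i)}(X_j),\qquad e_j=\sum_{i\in\mathcal I\setminus\{j\}}\bigl|\varphi^{(i)}(X_j)-h^{(i)}(X_j)\bigr|.$$

For $i\ne j$, the point $X_j$ is independent of ladder $i$ and of the event $i\in\mathcal I$. So (5) gives $\mathbb Ee_j\le n\eta$.

For $j\in\mathcal I$, we have $\sum_i|\Phi_{ij}|\le\Phi_{jj}+s_j+e_j$ and $\Phi_{jj}\ge1-\eta$. Consequently

$$\frac{\Phi_{jj}}{\sum_i|\Phi_{ij}|}\ge\frac{1-\eta}{1+s_j+e_j}\ge\frac1{1+s_j}-e_j-\eta.$$

On the other hand,

$$\prod_{i\ne j}\bigl(1-h^{(i)}(X_j)\bigr)\le e^{-s_j}\le\frac1{1+s_j}.$$

By Lemma C.6, the terms of the sum in (4) with $j\in\mathcal I$ total at most $k+\sum_j(e_j+\eta)$. Each remaining term is at most one. Therefore

$$\mathbb E\,\mathfrak m\le\frac k{n+1}+(n+1)\eta+\beta+\frac{2\delta}3\le\frac k{n+1}+\beta+\delta.$$

For the tail bound, form $t$ disjoint groups of $\lfloor n/t\rfloor$ seeds. Condition (2) holds for each group, so the missing mass of each group has mean at most $kt/n+\beta+\delta$. The groups are independent, and each exceeds twice this value with probability at most $1/2$. Finally, $\mathfrak m$ is at most the smallest of their missing masses. ∎

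### C.5 Proof of Corollary 4.4

Here $\beta=0$. Take $\delta=1/(4(n+1))$ and equality in (2). It remains to turn expected costs into a fixed budget.

Stop preprocessing after $1/\delta$ times the bound on its expected cost, and stop each draw after $n^2/(\theta^2\delta)$ steps. In either case output $X_1$. The probability that preprocessing is stopped or that some calibration is inaccurate is at most $2\delta$.

Suppose that neither happens. By Markov's inequality, a draw is stopped with probability $\rho\le\delta/(1-\mathfrak m)$. Let $\nu$ be the subprobability law of the outputs of completed draws. It has mass $1-\rho$ and satisfies $\nu\le\pi/(1-\mathfrak m)$.

Thus $(1-\mathfrak m)\nu$ lies below both $\pi$ and the law of the stopped sampler. Their total variation is at most

$$1-(1-\mathfrak m)(1-\rho)\le\mathfrak m+\delta.$$

By Theorem 4.3, the risk is at most $k/(n+1)+4\delta=(k+1)/(n+1)$. All costs are polynomial in $n,q,K,L$ and $1/\gamma$. ∎

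### C.6 Proof of Theorem 5.2

Condition on the ladders. Then $F$ is binomial with parameters $n$ and $\mathfrak m$. Markov's inequality applied to $e^{-F}$ gives

$$\mathbb P(\hat\varepsilon<\mathfrak m)\le\alpha\,e^{n\mathfrak m/2}\,\mathbb Ee^{-F}\le\alpha\exp\Bigl(\frac{n\mathfrak m}2-(1-e^{-1})n\mathfrak m\Bigr)\le\alpha.$$

Together with Theorem 4.2, this shows that $\hat\varepsilon$ is an $\alpha$-certificate. We also have $\mathbb E\hat\varepsilon=2\,\mathbb E\mathfrak m+2\log(1/\alpha)/n$, and Theorem 4.3 bounds the first term.

By Theorem 4.2, an attempt accepts with probability $p=\theta Z(1-\mathfrak m)/S$. The number of attempts $N$ has mean $R/p$ and variance at most $R/p^2$. By Chebyshev's inequality, with probability at least $1-\alpha$,

$$\frac{Z(1-\mathfrak m)}{\hat Z}=\frac{pN}R\in[1-\xi,\,1+\xi].$$

Combining this with $0\le\mathfrak m\le\hat\varepsilon$ proves both bounds on $Z$. ∎
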